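# Sharp Cheeger Inequalities for the Geometric Mean of Laplacians

Claude

*Autonomous unpublished manuscript*

## Abstract

The geometric mean of Laplacians is used to cluster signed networks, but it was not derived from a cut problem, and its guarantees are confined to block models. We show that on every signed graph its spectrum is governed by the geometric mean of the positive and the negative cut, provided both Laplacians are normalized by the same node weights. The resulting Cheeger inequalities differ from the classical ones. To obtain $k$ disjoint clusters one needs $2k-1$ small eigenvalues, and the optimal exponent is then $1/3$. We determine the optimal exponent for every number of clusters and eigenvalues. If clusters may overlap, $k$ eigenvalues suffice, and the optimal bound has order $\sqrt{k\lambda_k\log(1/\lambda_k)}$. We also give a Cheeger inequality for separately normalized Laplacians.

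## 1 Introduction

Spectral clustering is justified by Cheeger inequalities. They state that the $k$-th Laplacian eigenvalue of any graph is small precisely when the graph has $k$ disjoint sets with small cuts [10, 11, 12]. The same holds for the signed Laplacian [1, 7]. That operator is an arithmetic mean, so it detects only clusters that fit both the positive and the negative edges.

Mercado, Tudisco and Hein [13] proposed the matrix geometric mean instead, expecting its small eigenvalues to reveal clusters that fit either kind of edge. They supported this through eigenvectors shared by the two Laplacians, which covers the expected graph of a stochastic block model. Later analyses of related operators also assume a block model [3, 14]. To our knowledge, no cut problem has been associated with the geometric mean. The obstacle is that it is a dense, nonlinear function of two noncommuting matrices, so its quadratic form is not a sum over the edges of the network.

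In this paper we show that the cut problem is to minimize $\sqrt{\mathrm{cut}^+\mathrm{cut}^-}$ relative to volume. Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of the geometric mean, and let $\phi_k$ be the optimal value for $k$ disjoint clusters. We prove
$$\lambda_k/12\le\phi_k\le Ck\,\lambda_{2k-1}^{1/3},$$
and show that neither the index $2k-1$ nor the exponent $1/3$ can be improved. More generally, the best exponent in a bound of $\phi_k$ by a power of $\lambda_K$ is exactly
$$\frac{q-1}{2q-1},\qquad q=\Big\lfloor\frac{K-1}{k-1}\Big\rfloor .$$
For overlapping clusters we prove a two-sided inequality with the exact index $k$. It contains a factor $\sqrt{k\log(1/\lambda_k)}$, which we show is necessary. No bound depends on the number of nodes.

These results use one set of node weights for both Laplacians. This gives the operator of [13] whenever the positive and negative degrees are proportional, as they are in the analysis of [13] and in all our extremal examples. For arbitrary degrees we prove a separate inequality for that operator.

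Section 2 recalls earlier Cheeger inequalities and defines the geometric cut. Section 3 develops the tools for noncommuting Laplacians. Sections 4 and 5 treat disjoint and overlapping clusters, and Section 6 constructs the graphs that prove optimality.

## 2 Cuts on signed graphs

Let $W^+,W^-$ be symmetric nonnegative weight matrices on $V=\{1,\dots,n\}$, with loops allowed. They define graphs $G^+,G^-$ with degrees $d^\pm$ and degree matrices $D^\pm$. Put $L^+=D^+-W^+$ and $Q^-=D^-+W^-$.

Fix positive node weights $\mu_i\ge\max\{d_i^+,d_i^-\}$. We write $\|f\|^2=\sum\mu_if_i^2$ and $\|f\|_1=\sum\mu_i|f_i|$. Orthogonality and distances refer to the first norm. The letter $C$ denotes absolute constants. For $f\in\mathbb R^V$ let
$$E^\pm(f)=\tfrac12\sum_{i,j}w^\pm_{ij}(f_i\mp f_j)^2,\qquad \mathrm{cut}^\pm(f)=\tfrac12\sum_{i,j}w^\pm_{ij}|f_i\mp f_j| .$$
Thus $E^+$ and $E^-$ are the quadratic forms of $L^+$ and $Q^-$.

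**Definition 1.** A *cluster* is a nonzero vector $x\in\{-1,0,1\}^V$, that is, a set of nodes divided into two camps, one of which may be empty. Clusters are *disjoint* if their supports are.

For every vector $f$ and every cluster $x$,
$$E^\pm(f)\le2\|f\|^2,\qquad \mathrm{cut}^\pm(f)\le\|f\|_1,\qquad E^\pm(x)\le2\,\mathrm{cut}^\pm(x).\tag{1}$$
As in [16], the *level clusters* of $f$ are $x_t=\mathrm{sign}(f)\mathbf 1_{\{|f|>t\}}$ for $0\le t<\max|f|$. Each is an odd nondecreasing function of $f$, so
$$\int x_t\,dt=f,\qquad\int\|x_t\|^2dt=\|f\|_1,\qquad\int\mathrm{cut}^\pm(x_t)\,dt=\mathrm{cut}^\pm(f).\tag{2}$$

### 2.1 Cheeger inequalities for a single Laplacian

On an unsigned graph, the $k$-way conductance lies between $\lambda_k/2$ and $Ck^2\sqrt{\lambda_k}$ [10]. Li [11] recently improved the upper bound to the optimal $C\sqrt{\lambda_k\log(k+1)}$. Atay and Liu [1] proved the analogue of [10] for the signed Laplacian $L^++Q^-$, whose cut is $\mathrm{cut}^++\mathrm{cut}^-$. In all these results, $k$ eigenvalues give $k$ disjoint clusters with exponent $1/2$. The inequality for two graphs in [5] concerns a different problem, the ratio of two cuts.

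### 2.2 The geometric cut

**Definition 2.** The *geometric cut* and the *conductance* of a cluster are
$$\mathrm{cut}^\#(x)=\sqrt{\mathrm{cut}^+(x)\,\mathrm{cut}^-(x)},\qquad\phi(x)=\frac{\mathrm{cut}^\#(x)}{\|x\|^2}\le1 .$$
We let $\phi_k$ be the minimum of $\max_i\phi(x_i)$ over disjoint clusters $x_1,\dots,x_k$.

For a set $S$, $\mathrm{cut}^+(\mathbf 1_S)$ is the usual cut in $G^+$, and $\mathrm{cut}^-(\mathbf 1_S)$ is the volume of $S$ in $G^-$. Hence every group of a $k$-balanced graph has geometric cut zero, whereas $\mathrm{cut}^++\mathrm{cut}^-$ charges it its whole negative volume.

## 3 Geometric mean of noncommuting Laplacians

For positive definite matrices, $A\#B=A^{1/2}(A^{-1/2}BA^{-1/2})^{1/2}A^{1/2}$. For semidefinite matrices, $A\#B$ is the limit of $(A+\varepsilon I)\#(B+\varepsilon I)$ as $\varepsilon\downarrow0$. The mean is monotone in both arguments, and $(S^TAS)\#(S^TBS)=S^T(A\#B)S$ for invertible $S$ [6].

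With $M=\mathrm{diag}(\mu)$, let $\lambda_1\le\dots\le\lambda_n\le2$ be the eigenvalues of
$$L_\mu=(M^{-1/2}L^+M^{-1/2})\,\#\,(M^{-1/2}Q^-M^{-1/2}).$$
These are the eigenvalues of the form $E^\#(f,g)=f^T(L^+\#Q^-)g$ with respect to $\|\cdot\|$, and eigenvectors are understood in this sense. We abbreviate
$$E^\#(f)=E^\#(f,f),\qquad r(f)=\sqrt{E^+(f)E^-(f)} .$$

The choice $\mu=d^++d^-$ gives the geometric counterpart of the signed normalized Laplacian. If $d^-$ is proportional to $d^+$, we can rescale $W^-$ and take $\mu=d^+=d^-$. Then $L_\mu$ is the operator $L_{GM}=L^+_{\rm sym}\#Q^-_{\rm sym}$ of [13].

Two positive semidefinite matrices can be diagonalized by one congruence [4, §7.6]. So there are linear coordinates $\hat f_i$, in general not orthogonal, and numbers $a_i,b_i\ge0$ such that
$$E^+(f)=\sum a_i\hat f_i^2,\qquad E^-(f)=\sum b_i\hat f_i^2,\qquad E^\#(f)=\sum\sqrt{a_ib_i}\,\hat f_i^2 .$$
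The Cauchy–Schwarz inequality gives
$$|E^\#(f,g)|\le\sqrt{E^+(f)E^-(g)},\qquad\text{so}\qquad E^\#(f)\le r(f).\tag{3}$$

**Lemma 1.** Let $s>0$. If finitely many vectors $f_j$, $j\in\mathbb Z$, satisfy $E^\pm(f_j)\le(s4^j)^{\pm1}e_j$, then $E^\#(\sum f_j)\le3\sum e_j$.

*Proof.* By (3) and symmetry, $|E^\#(f_i,f_j)|\le2^{-|i-j|}\sqrt{e_ie_j}\le2^{-|i-j|}(e_i+e_j)/2$. Sum over $i,j$. ∎

Conversely, every vector splits into pieces on which (3) is nearly an equality. This is the Hilbert space case of the dyadic decompositions of interpolation theory [2]. Let $\sigma_i=(b_i/a_i)^{1/4}$, with $\sigma_i=\infty$ if $a_i=0$. For an interval $I\subset[0,\infty]$, the *band* $f_I$ keeps the coordinates $\hat f_i$ with $\sigma_i\in I$ and sets the others to zero.

Over a partition of $[0,\infty]$ the bands sum to $f$, and all three energies are additive. Moreover,
$$\begin{aligned}E^+(f_I)&\le s^{-2}E^\#(f_I)\le s^{-4}E^-(f_I)&&\text{if }I\subset[s,\infty],\\E^-(f_I)&\le t^{2}E^\#(f_I)\le t^{4}E^+(f_I)&&\text{if }I\subset[0,t].\end{aligned}\tag{4}$$
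In particular, $r(f_I)\le2E^\#(f_I)$ if $I\subset[s,2s]$.

**Lemma 2.** Let $\mathcal H$ be a subspace with $\dim\mathcal H<k$, and let $\lambda\in(0,2]$ with $\lambda\ge\lambda_k$. Then some $g\notin\mathcal H$ satisfies
$$r(g)\le4\lambda\log_2(32/\lambda)\,\mathrm{dist}^2(g,\mathcal H).$$

*Proof.* Choose a unit vector $f\perp\mathcal H$ in the span of the first $k$ eigenvectors, so that $E^\#(f)\le\lambda$. Let $J=\lceil\log_4(2/\lambda)\rceil$. Partition $[0,\infty]$ into the intervals $[2^i,2^{i+1})$, $-J\le i<J$, and two outer intervals.

The inner bands contribute at most $2\lambda$ to $\sum_Ir(f_I)$. By (4), additivity and (1), each outer band has $r(f_I)\le2\cdot4^{-J}\le\lambda$. Hence $\sum_Ir(f_I)\le4\lambda$.

On the other hand $\sum_I\mathrm{dist}(f_I,\mathcal H)\ge1$, so $\sum_I\mathrm{dist}^2(f_I,\mathcal H)\ge1/(2J+2)$. Since $2J+2\le\log_2(32/\lambda)$, one of the bands is as required. ∎

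### 3.1 Rounding in two graphs at once

The next lemma transfers an inequality from clusters to all vectors. It builds on the approximation by step functions of Kwok, Lau, Lee, Oveis Gharan and Trevisan [9], see also [1, 8]. What is needed here is that the losses $1/\alpha$ and $1/\beta$ in the two graphs have a controlled product, however different the two energies are.

**Lemma 3.** Let $0<\gamma<1$, and suppose there are no $k$ disjoint clusters of conductance at most $\gamma$. Let the subspace $\mathcal H$ and the numbers $p^\pm\ge0$ satisfy
$$\mathrm{dist}^2(x,\mathcal H)\le p^+\mathrm{cut}^+(x)+p^-\mathrm{cut}^-(x)\quad\text{for all clusters }x.\tag{5}$$
Let $a=E^+(f)>0$ and $b=E^-(f)>0$. Let $\sigma$ be the point of $[\gamma,1/\gamma]$ nearest to $(b/a)^{1/4}$, and put $\alpha=\gamma/\sigma$ and $\beta=\gamma\sigma$. Then
$$\mathrm{dist}^2(f,\mathcal H)\le16\min\Big\{\frac a{\alpha^2},\frac b{\beta^2}\Big\}+40k\Big(\frac{p^+a}\alpha+\frac{p^-b}\beta\Big).$$

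*Proof.* We have $\alpha,\beta\in[\gamma^2,1]$ and $\alpha\beta=\gamma^2$. With $Z=8\min\{a/\alpha^2,b/\beta^2\}$,
$$\alpha=\min\{1,\sqrt{8a/Z}\},\qquad\beta=\min\{1,\sqrt{8b/Z}\}.\tag{6}$$
Indeed, if $\sigma=(b/a)^{1/4}$, the two terms defining $Z$ agree. If $(b/a)^{1/4}>1/\gamma$, then $\beta=1$ and $Z=8a/\alpha^2<8b$. The remaining case is symmetric.

*Ramps, tents and steps.* For an interval $[s,t]\subset[0,\infty)$ of length $\Delta>0$, define odd functions on $[-\Delta,\Delta]$ by
$$\theta(y)=\mathrm{sign}(y)\min\{|y|,\Delta-|y|\},\qquad\zeta(y)=\frac4{\Delta^2}\int_0^y|\theta| .$$
The ramp, tent and step of the interval are the vectors
$$R=\mathrm{sign}(f)\min\{(|f|-s)_+,\Delta\},\qquad T=\theta(R),\qquad S=\zeta(R).$$
The tent is supported on $\{s<|f|<t\}$. Entrywise, $|S|\le1$ and $|R-\Delta S|\le|T|$. Since $\theta$ is 1-Lipschitz, $E^\pm(T)\le E^\pm(R)$ and
$$\Delta^2|\zeta(y)-\zeta(z)|\le2|y-z|\big(|\theta(y)|+|\theta(z)|+|y-z|\big).$$
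We also have $\big|y|y|-z|z|\big|\le|y-z|(|y|+|z|)$ and $\frac12\sum w_{ij}^\pm(|T_i|+|T_j|)^2\le2\|T\|^2$. Summing over edges and using Cauchy–Schwarz gives
$$\mathrm{cut}^\pm(T|T|)\le\sqrt{2E^\pm(R)}\,\|T\|,\qquad\Delta^2\mathrm{cut}^\pm(S)\le2E^\pm(R)+2\sqrt{2E^\pm(R)}\,\|T\|.\tag{7}$$

*Choice of intervals.* Put $t_0=0$. Let $t_j$ be the smallest $t\le\max|f|$ for which the tent of $[t_{j-1},t]$ has squared norm $Z/(2k)$, and call such an interval *full*. If there is no such $t$, put $t_j=\max|f|$. By continuity, the tent then has smaller norm. Stop on reaching $\max|f|$.

Along any edge, the increments of the ramps $R_j$ have a common sign and add up to the increment of $f$. Hence $\sum E^+(R_j)\le a$ and $\sum E^-(R_j)\le b$.

Suppose there are $2k$ full intervals. At least $k$ of them satisfy both $E^+(R_j)\le2a/k$ and $E^-(R_j)\le2b/k$. For these, (1), (6) and (7) show that $g=T_j|T_j|$ has
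$$\mathrm{cut}^+(g)\le\alpha\|g\|_1,\qquad\mathrm{cut}^-(g)\le\beta\|g\|_1 .$$
By (2) and Cauchy–Schwarz, some level cluster of $g$ has conductance at most $\sqrt{\alpha\beta}=\gamma$. These $k$ clusters are disjoint, contrary to the hypothesis. So there are at most $2k$ intervals in total, and $\sum\|T_j\|^2\le Z$.

*Conclusion.* As $f=\sum R_j$ and the tents have disjoint supports, $\|f-\sum\Delta_jS_j\|^2\le Z$. By (7) and $Z\le8a/\alpha^2$,
$$\sum\Delta_j^2\,\mathrm{cut}^+(S_j)\le2a+2\sqrt{2aZ}\le10a/\alpha .$$
Likewise $\sum\Delta_j^2\,\mathrm{cut}^-(S_j)\le10b/\beta$. Since $|S_j|\le1$, convexity and (2) extend (5) to $S_j$. The claim now follows from
$$\mathrm{dist}^2(f,\mathcal H)\le2Z+4k\sum\Delta_j^2\,\mathrm{dist}^2(S_j,\mathcal H).\qquad∎$$

## 4 Cheeger inequalities for disjoint clusters

We first show that if there are few good disjoint clusters, then all good clusters lie near a subspace of small dimension. The proof uses repeated splitting, in the spirit of partitions into expanders [15].

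**Lemma 4.** Let $\kappa=p^+\mathrm{cut}^++p^-\mathrm{cut}^-$ with $p^\pm\ge0$. At least one of the following holds.

1. There are $k$ disjoint clusters $y$ with $\kappa(y)\le2k\|y\|^2$.
2. There is a subspace $\mathcal H$ with $\dim\mathcal H<k$ and $\mathrm{dist}^2(x,\mathcal H)\le8k\,\kappa(x)$ for all clusters $x$.

*Proof.* We maintain a family $\mathcal Y$ of disjoint clusters, initially empty, and process all clusters $x$ in nondecreasing order of $\kappa(x)$. While $x$ is processed, call a set of nodes *heavy* if its $\mu$-measure exceeds $\kappa(x)$, and *light* otherwise. We do the following.

- Divide the support of each $y\in\mathcal Y$ into three parts according to the value of $x_iy_i$. If at least two parts are heavy, merge the light part, if any, with a heavy one, and replace $y$ by its restrictions to the resulting parts.
- Let $U$ be the part of the support of $x$ not covered by $\mathcal Y$. If $U$ is heavy, add $x\mathbf 1_U$ to $\mathcal Y$.

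We stop after the first step at which $|\mathcal Y|\ge k$.

Suppose we never stop. After $x$ is processed, some $\{-1,0,1\}$-valued vector in the span of $\mathcal Y$ agrees with $x$, except on at most two light parts of each former member, and on $U$ if $U$ is light. Its squared distance from $x$ is at most $(8(k-1)+1)\kappa(x)$. The span never shrinks, so the final span satisfies the second alternative.

Suppose we stop. Every change increases $|\mathcal Y|$, so at most $k$ clusters $x^{(1)},x^{(2)},\dots$ caused a change. A member $y$ created by $x^{(t)}$ has $\|y\|^2>\kappa(x^{(t)})$. By induction, $y_i=\Psi(x_i^{(1)},\dots,x_i^{(t)})$ for an odd function $\Psi$. Therefore $y_i\mp y_j\ne0$ implies $x^{(s)}_i\mp x^{(s)}_j\neq0$ for some $s\le t$. It follows that
$$\kappa(y)\le2\sum_{s\le t}\kappa(x^{(s)})\le2k\,\kappa(x^{(t)})\le2k\|y\|^2 .\qquad∎$$

**Theorem 1.** On every signed graph, $\lambda_k\le12\,\phi_k$. If $2\le k\le K\le n$ and $q=\lfloor(K-1)/(k-1)\rfloor\ge2$, then
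$$\phi_k\le\big(Ck^3q\,\lambda_K\big)^{\frac{q-1}{2q-1}} .$$
In particular, $\phi_k\le Ck\,\lambda_{2k-1}^{1/3}$.

*Proof.* For the first inequality, let $\gamma>\phi_k$ and let $x_1,\dots,x_k$ attain $\phi_k$. For each $i$ there is an integer $j(i)$ with $\mathrm{cut}^\pm(x_i)\le2\gamma\,4^{\pm j(i)}\|x_i\|^2$. Given $f=\sum t_ix_i$, put $f_j=\sum_{j(i)=j}t_ix_i$. Disjointness gives, edge by edge,
$$E^\pm(f_j)\le2\sum_{j(i)=j}t_i^2\,\mathrm{cut}^\pm(x_i)\le4\gamma\,4^{\pm j}\|f_j\|^2 .$$
By Lemma 1, $E^\#(f)\le12\gamma\|f\|^2$ on a space of dimension $k$. Hence $\lambda_k\le12\phi_k$.

For the second inequality, let $0<\gamma<\phi_k$. Consider the geometric progression
$$s_j=\gamma^{-1+2(j-1)/(q-1)},\qquad j=1,\dots,q,$$
which runs from $1/\gamma$ to $\gamma$. For each $j$, apply Lemma 4 with $p^\pm=2k\,s_j^{\pm1}/\gamma$, except that $p^-=0$ for $j=1$ and $p^+=0$ for $j=q$.

A cluster with $\kappa(y)\le2k\|y\|^2$ has $\mathrm{cut}^\pm(y)\le\gamma s_j^{\mp1}\|y\|^2$. In the two exceptional cases the missing bound is supplied by (1). Such a cluster has conductance at most $\gamma$, so the first alternative is impossible.

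Let $\mathcal H$ be the sum of the $q$ subspaces from the second alternative. Then $\dim\mathcal H\le q(k-1)<K$, and for every $j$ and every cluster $x$,
$$\mathrm{dist}^2(x,\mathcal H)\le\frac{16k^2}\gamma\big(s_j\,\mathrm{cut}^+(x)+s_j^{-1}\mathrm{cut}^-(x)\big),\tag{8}$$
where the second term may be omitted for $j=1$ and the first for $j=q$.

If $r(f)=0$, then (2) and these two cases of (8) give $f\in\mathcal H$. Otherwise Lemma 3 applies. The choices $j=1$ and $j=q$, together with $\alpha,\beta\ge\gamma^2$, show that for all $f$
$$\mathrm{dist}^2(f,\mathcal H)\le Ck^3\gamma^{-4}\min\{E^+(f),E^-(f)\}.\tag{9}$$
Now suppose $\sigma=(E^-(f)/E^+(f))^{1/4}$ lies in $[\gamma,1/\gamma]$. In the notation of Lemma 3,
$$\frac a\alpha=\frac{r(f)}{\gamma\sigma},\qquad\frac b\beta=\frac{\sigma\, r(f)}\gamma,\qquad\frac a{\alpha^2}=\frac{r(f)}{\gamma^2}.$$
Choosing the best $j$ in (8), we obtain
$$\mathrm{dist}^2(f,\mathcal H)\le Ck^3\gamma^{-2}\nu(\sigma)\,r(f),\qquad\nu(\sigma)=\min_j\max\Big\{\frac{s_j}\sigma,\frac\sigma{s_j}\Big\}.\tag{10}$$
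On $[\gamma,1/\gamma]$ we have $1\le\nu\le\nu^*:=\gamma^{-1/(q-1)}$.

Let $f$ be arbitrary. Partition $[0,\infty]$ into the outer intervals $[0,\gamma)$ and $(1/\gamma,\infty]$ and the nonempty inner intervals $[2^i,2^{i+1})\cap[\gamma,1/\gamma]$. Put $\nu_I=1$ for outer intervals and $\nu_I=\sup_I\nu$ for inner ones. Combining (4) with (9) and (10) respectively,
$$\mathrm{dist}^2(f_I,\mathcal H)\le Ck^3\gamma^{-2}\nu_I\,E^\#(f_I).$$
The number $\log_2\nu(\sigma)$ is the distance from $\log_2\sigma$ to a set of $q$ points. So for each integer $t\ge0$, at most $Cq$ intervals have $2^{-t-1}\nu^*<\nu_I\le2^{-t}\nu^*$. Thus $\sum_I\nu_I\le Cq\nu^*$. The triangle inequality and Cauchy–Schwarz now give
$$\mathrm{dist}^2(f,\mathcal H)\le Ck^3q\,\gamma^{-2-1/(q-1)}E^\#(f).$$
Take a unit vector $f\perp\mathcal H$ with $E^\#(f)\le\lambda_K$, and let $\gamma\uparrow\phi_k$. ∎

The exponents are $1/3,\,2/5,\,3/7,\dots$, and they approach the classical value $1/2$. Theorem 4 shows that each is optimal. We do not claim that the factor $k^3q$ is optimal. Since Lemma 4 inspects all clusters, the proof does not give an efficient algorithm.

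## 5 Cheeger inequalities for overlapping clusters

The loss in the index occurs because the clusters of $G^+$ may cross those of $G^-$, while both produce small eigenvalues. To describe $\lambda_k$ itself we allow overlaps, and credit each cluster only with the volume that the others do not explain.

**Definition 3.** For $1\le k\le n$ let
$$\rho_k=\min_{x_1,\dots,x_k}\max_i\frac{\mathrm{cut}^\#(x_i)}{\mathrm{dist}^2(x_i,\mathrm{span}\{x_j:j\ne i\})},\qquad h_k=\sup_{\dim\mathcal H<k}\ \min_{x\notin\mathcal H}\frac{\mathrm{cut}^\#(x)}{\mathrm{dist}^2(x,\mathcal H)} .$$
Here $x$ is a cluster, and $x_1,\dots,x_k$ are linearly independent clusters.

For disjoint clusters, the ratios in $\rho_k$ are the conductances. The constant $h_k$ is the Courant–Fischer formula with clusters in place of vectors. Since $\mathrm{cut}^\#(\mathbf 1)=0$, the supremum in $h_2$ is attained at $\mathcal H=\mathbb R\mathbf 1$. For $x=\mathbf 1_S$ the ratio is then a normalized cut, $\mathrm{cut}^\#(\mathbf 1_S)\big(1/\mu(S)+1/\mu(V\setminus S)\big)$.

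**Theorem 2.** On every signed graph and for every $k$,
$$\lambda_k\le2h_k,\qquad\min\{h_k,1\}\le30\sqrt{k\,\lambda_k\log_2(32/\lambda_k)},$$
where the right side is zero if $\lambda_k=0$. Moreover, $h_k/k^2\le\rho_k\le\min\{h_k,1\}$.

*Proof.* Let $\mathcal H$ be spanned by the first $k-1$ eigenvectors. By (3) and (1),
$$\lambda_k\,\mathrm{dist}^2(x,\mathcal H)\le E^\#(x)\le2\,\mathrm{cut}^\#(x),\tag{11}$$
which proves the first inequality.

Next let $0<h<\min\{h_k,1\}$. Choose $\mathcal H$ with $\dim\mathcal H<k$ and $\mathrm{cut}^\#(x)\ge h\,\mathrm{dist}^2(x,\mathcal H)$ for all clusters. We claim that
$$h^2\,\mathrm{dist}^2(f,\mathcal H)\le224\,k\,r(f)\qquad\text{for all }f.\tag{12}$$
If $r(f)=0$, then $f\in\mathcal H$ by (2). So assume $r(f)>0$.

The squared projections of orthonormal vectors onto $\mathcal H$ sum to at most $k-1$. Among any $2k$ disjoint clusters, one therefore has $\mathrm{dist}^2(x,\mathcal H)>\|x\|^2/2$, and hence $\phi(x)>h/2$. Thus Lemma 3 applies with $2k$ in place of $k$, with $\gamma=h/2$, and with $p^\pm=t^{\pm1}/(2h)$ for any $t>0$. Optimizing over $t$ gives
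$$\mathrm{dist}^2(f,\mathcal H)\le\frac{16\,r(f)}{\gamma^2}+\frac{80k\,r(f)}{h\gamma},$$
which implies (12). The second inequality follows from (12) and Lemma 2, since $4\cdot224<30^2$.

It remains to compare $\rho_k$ with $h_k$. Single nodes show that $\rho_k\le1$. For $\varepsilon>0$, choose $k$ clusters maximizing $\det\mathrm{Gram}(x_1,\dots,x_k)/\prod_i(\mathrm{cut}^\#(x_i)+\varepsilon)$, as in Auerbach's lemma. One tuple is optimal along a sequence $\varepsilon\to0$. Let $\mathcal H_i=\mathrm{span}\{x_j:j\ne i\}$. Exchanging $x_i$ for another cluster shows that $x_i$ minimizes $\mathrm{cut}^\#(x)/\mathrm{dist}^2(x,\mathcal H_i)$. Hence $\rho_k\le h_k$.

Conversely, let $x_1,\dots,x_k$ attain $\rho_k$, and let $\delta_i$ be the distance from $x_i$ to the span of the others. Given $\mathcal H$ with $\dim\mathcal H<k$, choose a unit vector $\sum t_ix_i\perp\mathcal H$. Then $|t_i|\delta_i\le1$, so $1\le\sum_i\mathrm{dist}(x_i,\mathcal H)/\delta_i$. Some $i$ has $\mathrm{dist}(x_i,\mathcal H)\ge\delta_i/k$, and so $h_k\le k^2\rho_k$. ∎

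The proof of the upper bound uses only clusters of the form $\mathrm{sign}(f_I)\mathbf 1_{\{s<|f_I|<t\}}$, where $f_I$ is one of the $O(\log(32/\lambda_k))$ bands in Lemma 2. It is therefore a rounding procedure: split a low-energy vector into bands, and threshold each band.

We also obtain a guarantee for the spectral embedding whose hypotheses involve only cuts.

**Corollary 1.** Let $\mathcal U$ be the span of the first $k$ eigenvectors, and suppose $h=\min\{h_{k+1},1\}>0$. Then every cluster $x$ satisfies
$$\frac{\mathrm{dist}^2(x,\mathcal U)}{\|x\|^2}\le\frac{Ck\log(2k/h)}{h^2}\,\phi(x).$$

*Proof.* Theorem 2 gives $\lambda_{k+1}\ge h^2/(Ck\log(2k/h))$. Apply (11) with $k+1$ in place of $k$. ∎

### 5.1 On separate normalizations

Assume all degrees are positive. Let $L^+_{\rm sym}=(D^+)^{-1/2}L^+(D^+)^{-1/2}$ and $Q^-_{\rm sym}=(D^-)^{-1/2}Q^-(D^-)^{-1/2}$. In $L_{GM}=L^+_{\rm sym}\#Q^-_{\rm sym}$, a cluster $x$ has two different test vectors, $(D^+)^{1/2}x$ and $(D^-)^{1/2}x$. We let each cluster choose its graph, and define with the Euclidean distance
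$$\eta_k=\sup_{\dim\mathcal H<k}\ \min_{\pm}\ \min_{x}\frac{\mathrm{cut}^\pm(x)}{\mathrm{dist}^2((D^\pm)^{1/2}x,\mathcal H)},$$
omitting zero denominators. The next theorem confirms the intuition of [13] for arbitrary degrees: small eigenvalues of $L_{GM}$ correspond to good clusters in either graph.

**Theorem 3.** We have $\lambda_k(L_{GM})\le2\sqrt{\eta_k}$ and $\min\{\eta_k,1\}\le15\sqrt{k\,\lambda_k(L_{GM})}$.

*Proof.* Inequality (3) holds for any two semidefinite matrices, and both normalized Laplacians have norm at most $2$. For $y=(D^\pm)^{1/2}x$ this gives $\|L_{GM}y\|_2^2\le2E^\pm(x)\le4\,\mathrm{cut}^\pm(x)$. If $\mathcal H$ is spanned by the first $k-1$ eigenvectors of $L_{GM}$, the left side is at least $\lambda_k(L_{GM})^2\,\mathrm{dist}^2(y,\mathcal H)$. This proves the first inequality.

Let $0<h<\min\{\eta_k,1\}$, and choose $\mathcal H$ for which the minimum defining $\eta_k$ exceeds $h$. The proofs of Lemma 3 and (12) do not depend on which sign each of the two graphs carries. Apply (12) to two copies of $G^+$, with $\mu=d^+$ and the subspace $(D^+)^{-1/2}\mathcal H$. Do the same for $G^-$. With $P$ the orthogonal projection onto $\mathcal H^\perp$, we get
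$$L^+_{\rm sym}\succeq\frac{h^2}{224k}P,\qquad Q^-_{\rm sym}\succeq\frac{h^2}{224k}P .$$
By monotonicity, $L_{GM}$ satisfies the same bound. Hence $\lambda_k(L_{GM})\ge h^2/(224k)$. ∎

## 6 Extremal signed graphs

Both examples are built on a torus $\mathbb T=\mathbb Z_m^N$, with $m$ even and $\mu$ the uniform probability measure. Let $o=(m/2,\dots,m/2)$. Given integers $\ell_j^\pm\ge0$, let $\xi^\pm$ be uniform on the box $\prod_j\{-\ell_j^\pm,\dots,\ell_j^\pm\}$. Define
$$w^+_{uv}=m^{-N}\Pr(v=u+\xi^+),\qquad w^-_{uv}=m^{-N}\Pr(v=u+o+\xi^-).$$
Then $d^+=d^-=\mu$, so $L_\mu=L_{GM}$. *Contracting* a set of nodes means adding up their weights and measures. It preserves $d^+=d^-=\mu$, and amounts to considering only vectors that are constant on that set.

For a vector $x$ put $\omega_x(u)=\|x(\cdot+u)-x\|_1$. This function of $u$ is even and subadditive.

**Lemma 5.** If $\ell_j^\pm\ge1$, then $\omega_x(te_j)\le8\lceil|t|/\ell_j^\pm\rceil\,\mathrm{cut}^\pm(x)$ for all integers $t$. Moreover, $\|x(\cdot+o)+x\|_1\le(8N+2)\,\mathrm{cut}^-(x)$.

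*Proof.* Let $\omega^+=\omega_x$ and $\omega^-(\xi)=\|x(\cdot+o+\xi)+x\|_1$. The mean of $\omega^\pm$ over its box is $2\,\mathrm{cut}^\pm(x)$. The triangle inequality gives $\omega_x(te_j)\le\omega^\pm(\xi)+\omega^\pm(\xi+te_j)$. If $|t|\le\ell_j^\pm$, then $\xi+te_j$ stays in the box for at least half of the points $\xi$ of the box. Summing over these points gives $\omega_x(te_j)\le8\,\mathrm{cut}^\pm(x)$. Subadditivity handles larger $t$.

For the last claim, average $\omega^-(0)\le\omega^-(\xi)+\omega_x(\xi)\le\omega^-(\xi)+8N\,\mathrm{cut}^-(x)$ over the box. ∎

Let $A_j$ denote averaging over the $j$-th coordinate, and $\bar x$ the mean of $x$. Each $A_j$ contracts $\|\cdot\|_1$, so
$$\|x-\bar x\|_1\le\sum_j\|x-A_jx\|_1 .\tag{13}$$

For an integer $0\le g\le m/4$, consider the two *arcs* $I_g=\{g,\dots,m/2-1\}$ and $I_g+m/2$. They are separated by two gaps of $g$ points. Let $\psi_g$ equal $1$ on the first arc and $-1$ on the second, and interpolate linearly across the gaps. Then $\psi_g(t+m/2)=-\psi_g(t)$. For $g\ge1$, the mean of $(\psi_g(t+1)-\psi_g(t))^2$ is at most $8/(mg)$. By the triangle inequality, the vector $f_j(v)=\psi_g(v_j)$ satisfies
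$$E^\pm(f_j)\le\frac{4(\ell_j^\pm)^2}{mg}.\tag{14}$$

### 6.1 Optimality of the exponents

**Theorem 4.** Let $2\le k\le K$ and $q=\lfloor(K-1)/(k-1)\rfloor$. For each $\varepsilon\in\{\frac14,\frac15,\dots\}$ there is a signed graph with $d^+=d^-=\mu$ such that
$$\lambda_K\le C_q\,\varepsilon^{2q-1},\qquad\phi_k\ge\varepsilon^{q-1}/C_q,$$
where $C_q$ depends only on $q$. Thus every exponent in Theorem 1 is optimal. For $K\le2k-2$, a small $\lambda_K$ does not force a small $\phi_k$.

*Proof.* We write $\lesssim$ for inequalities up to a factor depending on $q$. Take $N=q$ and $m=2\varepsilon^{-2q}$. For $j<q$ let
$$\ell_j^+=\varepsilon^{2(q-j)}m,\qquad\ell_j^-=\varepsilon^{2j}m,\qquad g_j=\varepsilon m .$$
Let $\ell_q^+=m$ and $\ell_q^-=g_q=0$. In each coordinate $j$, contract each of the arcs $I_{g_j}$ and $I_{g_j}+m/2$ to a point.

*Eigenvalues.* The vectors $f_0=\mathbf 1$ and $f_j(v)=\psi_{g_j}(v_j)$, $1\le j\le q$, are orthogonal and have squared norm at least $1/2$. We have $E^+(f_0)=E^-(f_q)=0$, and (14) gives $r(f_j)\le4\varepsilon^{2q-1}$ for $0<j<q$. By (3), $E^\#(f)\lesssim\varepsilon^{2q-1}\|f\|^2$ on their span. Hence $\lambda_{q+1}\lesssim\varepsilon^{2q-1}$.

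*Cuts.* Let $x$ be a cluster with $\|x\|^2\le1/2$. Put $\Gamma=\varepsilon^{1-q}\mathrm{cut}^\#(x)$ and $z=|x|$. We show that $\|x\|^2\lesssim\Gamma$.

Let $o_0=o$ and $B_0=\|x(\cdot+o)+x\|_1$. For $1\le j\le q$ let $o_j=\frac m2e_j$ and $B_j=\omega_x(o_j)$. By Lemma 5,
$$B_i\lesssim\varepsilon^{-2i}\mathrm{cut}^-(x)\quad(i<q),\qquad B_j\lesssim\varepsilon^{-2(q-j)}\mathrm{cut}^+(x)\quad(j>0).$$
Thus $B_iB_j\lesssim\Gamma^2$ whenever $i<j$, so $B_j\lesssim\Gamma$ for all but at most one $j$. Now $\omega_z(o_j)\le B_j$ and $o_0+\dots+o_q=0$. Subadditivity removes the exception, and $\omega_z(o_j)\lesssim\Gamma$ for every $j$.

For $1\le j<q$, Lemma 5 also gives
$$\omega_z(g_je_j)\le8\min\{\varepsilon^{1-2(q-j)}\mathrm{cut}^+(x),\ \varepsilon^{1-2j}\mathrm{cut}^-(x)\}\le8\Gamma .$$
For $j=q$ the left side is zero.

On a line in direction $j$, the vector $z$ takes constant values $c,c'$ on the two arcs. A shift by $g_j$ moves each gap into the next arc. So the mean of $|z-c|$ on the line is at most the mean of $|z(\cdot+g_je_j)-z|$ plus $|c-c'|/2$. The arcs fill at least half of the line, so $|c-c'|/2$ is at most the mean of $|z(\cdot+o_j)-z|$. Averaging over lines,
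$$\|z-A_jz\|_1\le2\big(\omega_z(g_je_j)+\omega_z(o_j)\big)\lesssim\Gamma .$$
Since $z$ is an indicator with mean at most $1/2$, (13) gives $\|x\|^2\le\|z-\bar z\|_1\lesssim\Gamma$. One of any two disjoint clusters has $\|x\|^2\le1/2$. Hence $\phi_2\gtrsim\varepsilon^{q-1}$.

*General $k$.* Take $k-1$ disjoint copies of this graph. Since $K\le(q+1)(k-1)$, we have $\lambda_K\lesssim\varepsilon^{2q-1}$. By Cauchy–Schwarz, the geometric cut of a cluster is at least the sum of the geometric cuts of its restrictions to the copies. So every cluster has a nonzero restriction of no larger conductance. Among $k$ disjoint clusters, two have such restrictions in the same copy. Hence $\phi_k\gtrsim\varepsilon^{q-1}$. ∎

### 6.2 Necessity of the logarithm

**Theorem 5.** There is an absolute constant $C$ with the following property. For every $k\ge2$ there are signed graphs with $d^+=d^-=\mu$ and arbitrarily small $\lambda_k>0$ such that
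$$h_k\ge C^{-1}\sqrt{k\,\lambda_k\log_2(32/\lambda_k)} .$$

*Proof.* Let $N\ge k$ and $p=\lfloor k/2\rfloor$. Take
$$m=4\cdot64^N,\qquad\ell_j^+=64^j,\qquad\ell_j^-=64^{N-j},\qquad g=m/4 .$$
With $\delta=8^N/m$ we have $\ell_j^\pm/m=\delta\,64^{\pm(j-N/2)}$. Contract the boxes $I_g^N$ and $I_g^N+o$ to nodes $z$ and $z'$.

*Cuts on the torus.* Let $x\in\{-1,0,1\}^V$ and $B_j=\|x-A_jx\|_1$. Lemma 5 gives $B_j\le8(m/\ell_j^\pm)\,\mathrm{cut}^\pm(x)$ for both signs. Taking the smaller bound, there is a real $j_0$ with
$$B_j\le8\delta^{-1}64^{-|j-j_0|}\,\mathrm{cut}^\#(x)\qquad\text{for all }j.$$
Order the coordinates as $j_1,j_2,\dots$ by their distance from $j_0$. Then $|j_i-j_0|\ge(i-1)/2$, so $B_{j_i}\le64\cdot8^{-i}\,\mathrm{cut}^\#(x)/\delta$.

Let $\pi_i$ be the uniform measure conditioned on $v_{j_1},\dots,v_{j_i}\in I_g$. Its density is at most $4^i$, and $\pi_{i-1}(x)=\pi_i(A_{j_i}x)$. Hence $|\pi_i(x)-\pi_{i-1}(x)|\le4^iB_{j_i}$. We have $\pi_0(x)=\bar x$ and $\pi_N(x)=x(z)$, and the same argument applies to $z'$. Summing over $i$ and using (13),
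$$\|x-\bar x\|_{L^1(\mathbb T)}+|x(z)-\bar x|+|x(z')-\bar x|\le C\,\mathrm{cut}^\#(x)/\delta .\tag{15}$$

*The graph.* Raise the measure of $z$ and $z'$ to $p$. Restore $d^+=d^-=\mu$ by adding positive loops at both nodes and a negative edge between them. Cuts do not decrease, so (15) remains valid, with $\bar x$ and the norm still taken in the uniform measure.

Take $p$ disjoint copies, and multiply the weights and measure of the $i$-th copy by $4^i$. If $k$ is odd, add a separate node of unit measure with a unit loop in each graph. There are now $k-p$ pieces.

*Eigenvalues.* On one unscaled copy, $f_j(z)=1$ and $f_j(z')=-1$, so the new edges do not change $E^\pm(f_j)$. By (14), $E^\pm(f_j)\le16\delta^2(64^{-N}4^{6j})^{\pm1}$. Lemma 1 shows that $F=\frac1N\sum_jf_j$ has $E^\#(F)\le48\delta^2/N$. Also $\|F\|^2\ge2p$ and $F\perp\mathbf 1$.

The form $E^\#$ is block diagonal, and the indicators of the pieces lie in its kernel. Together with the $p$ copies of $F$, they show that
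$$\lambda_k\le\frac{24\delta^2}{Np}\le\lambda^*:=\frac{72\delta^2}{Nk}.$$

*The constant $h_k$.* Let $y_i=\mathbf 1_{z_i}-\mathbf 1_{z_i'}$, so that $\|y_i\|^2=2p\,4^i$. Let $\mathcal H$ be spanned by the indicators of the pieces and by the vectors $\sum t_iy_i$ with $\sum2^it_i=0$. Then $\dim\mathcal H=k-1$.

Let $x$ be a cluster, and let $\kappa_i$ be its geometric cut in the $i$-th copy before scaling. By Cauchy–Schwarz, $\sum4^i\kappa_i\le\mathrm{cut}^\#(x)$. Write $x(z_i)=c_i+t_i$ and $x(z_i')=c_i-t_i$, so that $t_i\in\{0,\pm\frac12,\pm1\}$. By (15), both $|t_i|$ and the $L^1(\mathbb T)$ norm of $x-c_i$ on the $i$-th copy are at most $C\kappa_i/\delta$.

Subtract from $x$ the constant $c_i$ on each copy, its value on the extra node, and the vector $\sum t_iy_i$. The remainder vanishes at all $z_i,z_i'$ and is bounded by $2$. So its squared norm is at most $C\sum4^i\kappa_i/\delta$.

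If some $t_i$ is nonzero, let $l$ be the largest such index. Then
$$\mathrm{dist}^2\Big(\sum t_iy_i,\mathcal H\Big)\le2\Big(\sum2^it_i\Big)^2\le8\cdot4^l\le16\cdot4^l|t_l|\le C\,4^l\kappa_l/\delta .$$
Altogether $\mathrm{dist}^2(x,\mathcal H)\le C\,\mathrm{cut}^\#(x)/\delta$. Hence $h_k\ge\delta/C$, and $\lambda_k>0$ by Theorem 2.

Finally, $\lambda\log_2(32/\lambda)$ is increasing on $(0,2]$, and $\log_2(32/\lambda^*)\le CN$. Therefore
$$k\lambda_k\log_2(32/\lambda_k)\le CkN\lambda^*\le C\delta^2\le Ch_k^2 .$$
As $N\to\infty$, $\lambda_k\to0$. ∎

Since $\rho_k\ge h_k/k^2$, the logarithm is also necessary in the bound on $\rho_k$, for every fixed $k\ge2$.
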